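\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\def\Rb{{\mathbb R}}\def\Eb{{\mathbb E}}\def\Pb{{\mathbb P}}
\def\Hb{{\mathbb H}}\def\Mb{{\mathbb M}}\def\Vb{{\mathbb V}}
\def\Gb{{\mathbb G}}\def\Kb{{\mathbb K}}\def\Cb{{\mathbb C}}
\def\Ac{{\mathcal A}}\def\Bc{{\mathcal B}}\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}\def\Ic{{\mathcal I}}\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\eps{\epsilon}\def\1{{\mathbf 1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title{The Critical Dimension for the Oracle Property of the Adaptive Sparse Group LASSO with Dependent Data}
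\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies penalized convex criteria with a martingale difference score and third derivatives that are bounded entry by entry. In this framework, Poignard (2016) obtained the oracle property of the adaptive Sparse Group LASSO (SGL) with $T$ observations and $d_T=O(T^c)$ parameters, for $c<1/5$. We show that the exponent $1/5$ cannot be improved for his estimator. We then construct an adaptive SGL that has the oracle property for every $c<1/3$, with no mixing condition and no further derivative. For $c\ge1/4$ we require the empirical Hessian to stay well conditioned near the true parameter, which is automatic for $c<1/4$. The nonzero coefficients need only dominate $(\log d_T/T)^{1/2}$. Finally, we prove that $1/3$ is the critical exponent: when $d_T^3/T$ stays away from zero, no estimator has the oracle property throughout the framework, even if the true model is known.
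\end{abstract}

\noindent{\it Keywords}: Diverging Dimension, Martingale Difference, Minimax Lower Bound, Oracle Property.

\section{Introduction}

Dynamic models often have many parameters, which fall into natural groups and of which many are zero. A penalized estimator has the oracle property of Fan and Li (2001) if it finds these zeros and estimates the other coefficients with the Gaussian limit law of the true submodel. We ask how fast the dimension $d_T$ may grow with the sample size $T$ before this becomes impossible.

Simon et al.\ (2013) introduced the SGL penalty, which produces zeros both between and within groups. Poignard (2016) equipped it with the adaptive weights of Zou (2006). His main result, Theorem 5.4, is the oracle property for a general convex loss and dependent observations when $d_T=O(T^c)$ and $c<1/5$. The same exponent appears in Fan and Peng (2004) for independent data. Both papers bound the third derivatives of the loss entry by entry. Such a condition is easy to check and imposes no structure on the model.

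The better exponents that we know of rely on more structure. Portnoy (1988) treated exponential families, and He and Shao (2000) used a stochastic equicontinuity condition for independent data. Fan and Lv (2011) allowed $o(T^{1/3})$ active coefficients in generalized linear models, under spectral bounds on the third derivatives. Gauss and Nagler (2024) cover group penalties and dependence, and come close to $T^{1/2}$ in regression. With entrywise bounds alone, however, their condition on the Jacobian again amounts to $d_T^5=o(T)$. Bias corrections go further, for independent data and derivatives controlled in operator norm: see Lin et al.\ (2024) and Chang and Kuchibhotla (2026). Sharp results on double sparsity in the linear model are given by Cai et al.\ (2022) and Liu et al.\ (2025).

In this paper we keep the entrywise bounds and the martingale framework, and we identify the critical exponent. Theorem \ref{main} gives an adaptive SGL with the oracle property for all $c<1/3$, subject to a local curvature condition when $c\ge 1/4$. Proposition \ref{old} shows that the estimator has to be changed: under the same assumptions, the original one can fail at $c=1/5$. The cause is feedback from past scores to current third derivatives, a nonlinear analogue of the bias studied by Mikusheva and S{\o}lvsten (2025). Theorem \ref{lower} shows that every estimator can fail at $c=1/3$.

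The idea is as follows. At distance $(d_T/T)^{1/2}$ from the true value, each coordinate of the Taylor remainder of the score is a sum of $d_T^2$ terms, and can be of order $d_T^2/T$. Suppose that the error of the expansion point is a \emph{spherical} Gaussian vector, independent of the criterion. The mean of each coordinate is then governed by a Laplacian, which has only $d_T$ terms, and the order falls to $d_T/T$. We build such a point by a noisy gradient recursion that reads the end of the sample backward in time.

Several ingredients are borrowed. Jain et al.\ (2021) reversed time in a gradient recursion to remove a dependence bias in linear systems. Ahn et al.\ (2012) subtracted the estimated covariance of the gradient from an injected noise. Completing the variance of a martingale by Gaussian noise is classical: see Bolthausen (1982) and, in growing dimension, Cattaneo et al.\ (2025). Wang and Leng (2007) applied adaptive penalties to a quadratic approximation of the criterion. Our lower bound adapts the bump construction of Nemirovski (2000), also used by Koltchinskii and Zhilova (2021), with a random coding argument in the manner of Wyner (1975).

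Section 2 defines the estimator, and Section 3 gives its optimality conditions. Section 4 derives the law of the expansion point. Section 5 proves the oracle property, and Section 6 proves the two negative results.

\section{Framework and notations}

We observe $\eps_1,\dots,\eps_T$ and use a loss $l(\eps_t;\theta)$, $\theta\in\Theta\subset\Rb^d$. The process, the loss, the dimension $d=d_T$ and the true value $\theta_0\neq0$ may depend on $T$. The vector $\theta$ is split into disjoint groups $\theta^{(1)},\dots,\theta^{(m)}$. We write $\Ac=\{i:\theta_{0,i}\ne0\}$ and $\beta_T=\min_{i\in\Ac}|\theta_{0,i}|$. The original adaptive SGL minimizes
\begin{equation}\label{orig}
\frac1T\sum_{t=1}^Tl(\eps_t;\theta)+\pen(\theta),\qquad
\pen(\theta)=\frac{\lambda_T}{T}\sum_{i=1}^d\alpha_i|\theta_i|+\frac{\gamma_T}{T}\sum_{k=1}^m\xi_k\|\theta^{(k)}\|,
\end{equation}
where the nonnegative weights $\alpha_i$ and $\xi_k$ come from a first step estimator.

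The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric matrix $A$, we obtain $A_+$ by setting its negative eigenvalues to zero. The total variation distance between the laws of $X$ and $Y$ is $\TV(X;Y)$. The letter $C$ denotes constants that do not depend on $T$ or $d$. We fix a smooth function $\varphi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$.

Let $L=\lceil\log T\rceil$ and
\[
J=L^3,\quad n=\lfloor T/L^4\rfloor,\quad h=\frac1L,\quad \sigma=\frac{L^5}{\sqrt T},\quad R=L\sigma\sqrt d,\quad \delta_T=\sqrt{\frac{d^3}{T}}.
\]
These powers of $L$ are chosen for the proofs and are not meant as a finite sample calibration. We write $X\lesssim Y$ when $X\le L^CY$ for all large $T$.

Put $t_j=T-(J+1-j)n$ for $1\le j\le J+1$, and cut the sample into consecutive blocks
\[
B_{-1}=\{1,\dots,n\},\qquad B_0=\{n+1,\dots,t_1\},\qquad B_j=\{t_j+1,\dots,t_{j+1}\},\quad 1\le j\le J.
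\]
The block $B_0$ contains $T_0=T(1-o(1))$ observations. We denote by $\Gb_j(\theta)$, $g_j(\theta)$, $H_j(\theta)$ and $M_j(\theta)$ the averages over $t\in B_j$ of
\[
l(\eps_t;\theta),\qquad \nabla l(\eps_t;\theta),\qquad\nabla^2l(\eps_t;\theta),\qquad\nabla l(\eps_t;\theta)\nabla l(\eps_t;\theta)'.
\]

The estimator is computed in two stages. Let $Z_0,\dots,Z_J$ be independent $\Nc(0,I_d)$ vectors, independent of everything else. Start from a minimizer $\vartheta_{J+1}$ of $\Gb_J$. For $j=J,J-1,\dots,1$, set
\begin{equation}\label{chain}
\begin{split}
\vartheta_j&=\vartheta_{j+1}-h\,g_j(\vartheta_{j+1})+\Sigma_j^{1/2}Z_j,\\
\Sigma_j&=\Big(\sigma^2\big\{I-(I-hH_j(\vartheta_{j+1}))^2\big\}-\frac{h^2}{n}M_j(\vartheta_{j+1})\Big)_+ .
\end{split}
\end{equation}
The expansion point is $\theta^\star=\vartheta_1+\sigma Z_0$.

In the second stage, let $\hat H=H_{-1}(\theta^\star)$ and
\[
\Kb_T(\theta)=g_0(\theta^\star)'(\theta-\theta^\star)+\tfrac12(\theta-\theta^\star)'\hat H(\theta-\theta^\star).
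\]
The first step estimator $\tilde\theta$ minimizes $\Kb_T$ over $\Rb^d$, and our adaptive SGL is
\begin{equation}\label{new}
\hat\theta=\underset{\theta\in\Rb^d}{\arg\min}\,\{\Kb_T(\theta)+\pen(\theta)\},\qquad
\alpha_i=|\tilde\theta_i|^{-\eta},\quad\xi_k=\|\tilde\theta^{(k)}\|^{-\mu}.
\end{equation}
Here $\lambda_T,\eta,\mu>0$ and $\gamma_T\ge0$, and the exponents may depend on $T$. We write $\hat\Ac=\{i:\hat\theta_i\ne0\}$ and use the convention $0\cdot\infty=0$. A quantity that is undefined, because a minimizer does not exist or a point lies outside $\Theta$, is set to zero. The proofs show that this has vanishing probability.

\section{Optimality conditions}

Suppose that $\hat H$ is positive definite and that $\tilde\theta_i\ne0$ for $i\in\Ac$. Let $\theta^o$ minimize the criterion in (\ref{new}) over the vectors supported by $\Ac$. The subgradient equations of this restricted problem read
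\begin{equation}\label{kkt1}
\nabla\Kb_T(\theta^o)_\Ac+\varpi=0,\qquad
\|\varpi\|\le\frac{\sqrt d}{T}\Big(\lambda_T\max_{i\in\Ac}\alpha_i+\gamma_T\max_{k:\,\theta_0^{(k)}\ne0}\xi_k\Big).
\end{equation}
Extend the subgradients of the group norms by zero outside $\Ac$. They remain subgradients in the full problem. At a coordinate $i\notin\Ac$, the subgradient of $|\theta_i|$ can be any point of $[-1,1]$. Since the criterion is strictly convex, $\hat\theta=\theta^o$ as soon as
\begin{equation}\label{kkt2}
|\nabla\Kb_T(\theta^o)_i|\le\lambda_T\alpha_i/T\quad\text{for all }i\notin\Ac.
\end{equation}

\section{Asymptotic properties}

In Sections 4 and 5 we suppose that $d_T=O(T^c)$ with $c<1/3$. Hence $L^C\delta_T\to0$ for every $C$. Let $\Bc=\{\theta:\|\theta-\theta_0\|\le R\}$. The constant $K\geq1$ below does not depend on $T$.

\begin{assumption}\label{A1}
The process $(\eps_t)$ is strictly stationary and adapted to a filtration $(\Fc_t)$. The set $\Theta$ is open, convex and contains $\Bc$. The loss is convex and of class $C^3$ in $\theta$.
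\end{assumption}

\begin{assumption}\label{A2}
The scores $\psi_t=\nabla l(\eps_t;\theta_0)$ are martingale differences for $(\Fc_t)$. With $\Gamma_t=\Eb[\psi_t\psi_t'|\Fc_{t-1}]$, we have $\max_i\Eb\psi_{t,i}^4\le K$ and $\Eb\|\Gamma_t\|\le K$.
\end{assumption}

\begin{assumption}\label{A3}
The eigenvalues of $\Hb=\Eb\nabla^2l(\eps_t;\theta_0)$ lie in $[1/K,K]$. The entries $\zeta_{ik,t}$ of $\nabla^2l(\eps_t;\theta_0)-\Hb$ satisfy $\Eb(\sum_{t=1}^N\zeta_{ik,t})^2\le KN$ for all $N\ge1$.
\end{assumption}

\begin{assumption}\label{A4}
The variable $\upsilon_t=\max_{i,j,k}\sup_{\theta\in\Bc}|\partial^3_{ijk}l(\eps_t;\theta)|$ satisfies $\Eb\upsilon_t^2\le K$.
\end{assumption}

\begin{assumption}\label{A5}
With probability tending to one, the eigenvalues of $H_j(\theta)$ lie in $[1/(2K),2K]$ for all $\theta\in\Bc$ and $1\le j\le J$.
\end{assumption}

\begin{remark}
Assumptions \ref{A1}--\ref{A4} correspond to Assumptions 1--4, 7--11 and 14 of Poignard (2016), with three adjustments. The moments, including $\Eb\upsilon_t^2$, are bounded uniformly in $T$. The two factors in his Assumption 14 are bounded separately, for a filtration that contains the observations. The radius $R=L^6(d/T)^{1/2}$ exceeds his by a logarithmic factor.

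Assumption \ref{A5} is redundant for $c<1/4$, by Lemma \ref{blocks}. By the same lemma, it holds for any $c<1/3$ if $\frac23\nabla^2l(\eps_t;\theta_0)\preceq\nabla^2l(\eps_t;\theta)\preceq\frac32\nabla^2l(\eps_t;\theta_0)$ on $\Bc$. This covers logistic and Poisson losses with bounded regressors, since $R\sqrt d\to0$. The example of Proposition \ref{old} satisfies all five assumptions, so these changes do not by themselves improve the exponent $1/5$.
\end{remark}

\begin{lemma}\label{blocks}
Under Assumptions \ref{A1}--\ref{A4}, $\Eb\|M_j(\theta_0)\|\le2K$ for large $T$. With probability tending to one, for all $-1\le j\le J$ and $\theta,\bar\theta\in\Bc$,
\begin{gather}
\bar\upsilon_j:=\frac1{|B_j|}\sum_{t\in B_j}\upsilon_t\lesssim1,\qquad\|H_j(\theta_0)-\Hb\|_F\lesssim \frac d{\sqrt T},\label{b1}\\
\|H_j(\theta)-H_j(\bar\theta)\|_F\lesssim d^{3/2}\|\theta-\bar\theta\|,\qquad\|M_j(\theta)-M_j(\theta_0)\|_F\lesssim\delta_T.\label{b2}
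\end{gather}
In particular, Assumption \ref{A5} holds if $c<1/4$.
\end{lemma}

\begin{proof}
The matrices $\psi_t\psi_t'-\Gamma_t$ are martingale differences, and $\Eb\|\psi_t\|^4\le Kd^2$. Their average over $B_j$ therefore has mean squared Frobenius norm at most $Kd^2/n\to0$. This proves the first claim.

Consider $\|M_j(\theta_0)\|$, $\|H_j(\theta_0)-\Hb\|_F^2$, and the averages over $B_j$ of $\upsilon_t^2$ and of $\|\nabla^2l(\eps_t;\theta_0)\|_F^2$. Their means are at most $2K$, $Kd^2/n$, $K$ and $2K^2d^2$ respectively. By the Markov inequality, with probability $1-O(J/L^4)$, none of these variables exceeds $L^4$ times the stated bound. This gives (\ref{b1}). Each entry of $H_j(\theta)-H_j(\bar\theta)$ is at most $\bar\upsilon_j\sqrt d\,\|\theta-\bar\theta\|$ in absolute value, which gives the first part of (\ref{b2}).

Let $\Psi(\theta)$ be the matrix with rows $|B_j|^{-1/2}\nabla l(\eps_t;\theta)'$, $t\in B_j$, so that $M_j=\Psi'\Psi$. On $\Bc$,
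\[
\|\nabla l(\eps_t;\theta)-\psi_t\|\le\|\nabla^2l(\eps_t;\theta_0)\|_FR+\upsilon_td^{3/2}R^2 .
\]
Hence $E=\Psi(\theta)-\Psi(\theta_0)$ satisfies $\|E\|_F\lesssim dR+d^{3/2}R^2\lesssim\delta_T$, and
\[
\|M_j(\theta)-M_j(\theta_0)\|_F\le2\|M_j(\theta_0)\|^{1/2}\|E\|_F+\|E\|_F^2\lesssim\delta_T.
\]
Finally, $\sup_\Bc\|H_j(\theta)-\Hb\|\lesssim d^2/\sqrt T$, which vanishes at a polynomial rate when $c<1/4$.
\end{proof}

The next lemma is the source of the gain. A deterministic bound on $f(U)$ would be of order $d^2s^2$, whereas the true order is $ds^2$.

\begin{lemma}\label{gauss}
Let $U\sim\Nc(0,s^2I_d)$ and $r\ge4s\sqrt d$. Let $f$ be of class $C^2$ near the ball $\{\|u\|\le r\}$, with $f(0)=0$, $\nabla f(0)=0$, and $|\partial^2_{ik}f|\le1$ on the ball for all $i,k$. Then, for an absolute constant $C$,
\[
\Eb\Big[\big\{f(U)^2+s^2\|\nabla f(U)\|^2+(U'\nabla f(U))^2\big\}\1_{\|U\|\le r/2}\Big]\le Cd^2s^4 .
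\]
\end{lemma}

\begin{proof}
By scaling we may take $s=1$. On the ball, $|f|\le dr^2/2$ and $|\partial_if|\le\sqrt d\,r$. Replace $f(u)$ by $f(u)\varphi(\|u\|^2/r^2)$, extended by zero. This leaves $f$ unchanged for $\|u\|\le r/2$. The new function is $C^2$ with compact support, and its second partial derivatives are bounded by $Cd$. Since $\Pb(\|U\|>2\sqrt d)\le e^{-d/2}$, we have for $0\le t\le1$
\[
\Eb(\partial^2_{ik}f(tU))^2\le1+Cd^2e^{-d/2}\le C.
\]
Consequently $\Eb(\Delta f(tU))^2\le Cd^2$ and $\Eb\|\nabla^2f(U)\|_F^2\le Cd^2$, where $\Delta$ is the Laplacian.

The heat equation gives
\[
\Eb f(x+U)-f(x)=\int_0^1t\,\Eb\Delta f(x+tU)\,dt .
\]
At $x=0$ we obtain $|\Eb f(U)|\le Cd$. Differentiating the Gaussian density yields $t\nabla_x\Eb\Delta f(x+tU)=\Eb[U\Delta f(x+tU)]$, so that
\[
\Eb\nabla f(U)=\int_0^1\Eb[U\Delta f(tU)]\,dt.
\]
For every unit vector $a$, the Cauchy--Schwarz inequality gives $|\Eb[a'U\,\Delta f(tU)]|\le Cd$. Thus $\|\Eb\nabla f(U)\|\le Cd$.

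We now use the Gaussian Poincar\'e inequality $\mathrm{Var}\,F(U)\le\Eb\|\nabla F(U)\|^2$. Applied to each $\partial_if$, it gives $\Eb\|\nabla f(U)\|^2\le Cd^2$. Applied next to $f$, it gives $\Eb f(U)^2\le Cd^2$. The last term is bounded through the Gaussian integration by parts identity
\[
\Eb\big(U'\nabla f(U)-\Delta f(U)\big)^2=\Eb\|\nabla f(U)\|^2+\Eb\|\nabla^2f(U)\|_F^2.\qedhere
\]
\end{proof}

We apply this lemma to the remainder
\[
N_j(u)=g_j(\theta_0+u)-g_j(\theta_0)-H_j(\theta_0)u,
\]
whose $d$ coordinates have second partial derivatives bounded by $\bar\upsilon_j$ for $\|u\|\le R$. Let $U\sim\Nc(0,s^2I_d)$ be independent of the observations in $B_j$, with $s\in\{\sigma,\sqrt2\sigma\}$. We condition on these observations, sum over the coordinates and use the Markov inequality. Together with the Gaussian tail bound for $\|U\|$, this shows that, with probability $1-O(L^{-4})$ uniformly in $j$,
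\begin{equation}\label{rem}
\|U\|\le \frac R4,\qquad\|N_j(U)\|+\sigma\|\nabla N_j(U)\|_F+\|\nabla N_j(U)U\|\le L^2\bar\upsilon_jd^{3/2}\sigma^2 .
\end{equation}

We also need to turn a martingale into a Gaussian vector that is independent of the past. We complete its realized quadratic variation, so that no convergence rate for the conditional variances is required.

\begin{lemma}\label{complete}
Let $X_1,\dots,X_n$ be martingale differences in $\Rb^d$ for a filtration $(\Gc_t)$. Put $S_t=\sum_{i\le t}X_i$ and $V_t=\sum_{i\le t}X_iX_i'$. Let $\Sigma\succeq3\tau^2I$ be deterministic with $\tau>0$, let $Y$ be $\Gc_0$-measurable, and let $Z\sim\Nc(0,I_d)$ be independent of $\Gc_n$. Then, for an absolute constant $C$,
\[
\TV\Big((Y,S_n+(\Sigma-V_n)_+^{1/2}Z);(Y,\Sigma^{1/2}Z)\Big)\le\Pb(\|V_n\|>\tau^2)+\frac C{\tau^3}\sum_{t=1}^n\Eb\|X_t\|^3 .
\]
\end{lemma}

\begin{proof}
Let $f$ be measurable with values in $[0,1]$, and put $F(x,v)=\Eb_Zf(Y,x+(\Sigma-v)_+^{1/2}Z)$. If $\|v\|\le2\tau^2$, then $\Sigma-v\succeq\tau^2I$, and we may differentiate the Gaussian density. The derivatives in $x$ along a vector $w$ satisfy $|\partial_w^kF|\le C(\|w\|/\tau)^k$ for $k\le4$. The derivative in $v$ along $ww'$ equals $-\frac12\partial_w^2F$.

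Let $\|v\|\le\tau^2$ and $\|w\|\le\tau$. The function $q(s)=F(x+sw,v+s^2ww')$ satisfies on $[0,1]$
\[
q'(s)=\partial_wF-s\,\partial_w^2F,\qquad q''(s)=-2s\,\partial_w^3F+s^2\partial_w^4F.
\]
Therefore
\begin{equation}\label{lind}
|F(x+w,v+ww')-F(x,v)-w'\nabla_xF(x,v)|\le C\|w\|^3/\tau^3 .
\end{equation}
If $\|w\|>\tau$, the left side is at most $1+C\|w\|/\tau$, so (\ref{lind}) still holds.

Let $\nu$ be the minimum of $n$ and the first $t$ such that $\|V_t\|>\tau^2$. Sum (\ref{lind}) over $t\le\nu$, with $(x,v,w)=(S_{t-1},V_{t-1},X_t)$. The linear terms have mean zero because $\{t\le\nu\}\in\Gc_{t-1}$. Hence
\[
|\Eb F(S_\nu,V_\nu)-\Eb F(0,0)|\le C\tau^{-3}\sum_t\Eb\|X_t\|^3.
\]
Since $\nu=n$ whenever $\|V_n\|\le\tau^2$, the result follows.
\end{proof}

Write $Y_j=(\eps_1,\dots,\eps_{t_j})$ for $1\le j\le J+1$. Thus $Y_1$ contains all the observations used in the second stage.

\begin{theorem}\label{pilot}
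Under Assumptions \ref{A1}--\ref{A5}, if $U\sim\Nc(0,2\sigma^2I_d)$ is independent of the data, then
\[
\TV\big((Y_1,\theta^\star-\theta_0);(Y_1,U)\big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a linear recursion.} Let $\Sigma=\sigma^2\{I-(I-h\Hb)^2\}$ and $\tau^2=h\sigma^2/(3K)$. For large $T$ we have $\Sigma\succeq3\tau^2I$. Put $W_j=h^2M_j(\theta_0)/n$. Take $U_{J+1}\sim\Nc(0,\sigma^2I_d)$ independent of everything else, and define for $j=J,\dots,1$
\[
U_j=(I-h\Hb)U_{j+1}-h\,g_j(\theta_0)+(\Sigma-W_j)_+^{1/2}Z_j .
\]
We apply Lemma \ref{complete} on the block $B_j$, with $X_t=-h\psi_t/n$ and $Y=Y_j$. The realized quadratic variation is $W_j$. By Lemma \ref{blocks} and $\Eb\|\psi_t\|^3\le Cd^{3/2}$,
\begin{equation}\label{Wj}
\Pb(\|W_j\|>\tau^2)\le\frac{6K^2h}{n\sigma^2}=O(L^{-7}),\qquad\frac1{\tau^3}\sum_{t\in B_j}\Eb\|X_t\|^3\lesssim\delta_T .
\end{equation}
The bound of Lemma \ref{complete} is therefore $O(L^{-7})$.

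Let $\varepsilon_j=\TV((Y_j,U_j);(Y_j,\sigma Z))$, where $Z$ is an independent standard Gaussian vector. Then $\varepsilon_{J+1}=0$. The pair $(Y_j,U_j)$ is a function of $(Y_{j+1},U_{j+1})$ and of the independent vector $Z_j$. At a cost $\varepsilon_{j+1}$ in total variation, we may thus replace $U_{j+1}$ by $\sigma Z$. At a further cost $O(L^{-7})$, we may replace the last two terms of $U_j$ by $\Sigma^{1/2}Z_j$. The resulting vector is centered Gaussian and independent of $Y_j$, with covariance $\sigma^2(I-h\Hb)^2+\Sigma=\sigma^2I$. Hence
\begin{equation}\label{epsj}
\max_j\varepsilon_j=O(JL^{-7})=O(L^{-4}).
\end{equation}

\emph{Step 2: an event of high probability.} Let $D_j=\Sigma_j^{1/2}-(\Sigma-W_j)_+^{1/2}$. With probability tending to one, the following hold for all $1\le j\le J$:
\begin{itemize}
\item[(a)] the bounds of Lemma \ref{blocks} and Assumption \ref{A5}, and $\|W_j\|\le\tau^2$;
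\item[(b)] the bounds (\ref{rem}) with $U=U_{j+1}$;
\item[(c)] $\|D_jZ_j\|\le L^2\|D_j\|_F$;
\item[(d)] $\|\vartheta_{J+1}-\theta_0\|\le R/4$.
\end{itemize}
For (a), we use (\ref{Wj}) and a union bound. Statement (b) concerns only the pair $(Y_{j+1},U_{j+1})$, so by (\ref{epsj}) it fails with probability $O(L^{-4})$ for each $j$. This is where the backward order matters. Statement (c) fails with probability at most $L^{-4}$ for each $j$, since $Z_j$ is independent of $D_j$. Both union bounds vanish because $JL^{-4}\to0$. For (d), note that $\|g_J(\theta_0)\|=O_p(\sqrt{d/n})=o_p(R)$. So, with probability tending to one, every $u$ with $\|u\|=R/4$ satisfies
\[
\Gb_J(\theta_0+u)-\Gb_J(\theta_0)\ge-\|g_J(\theta_0)\|\,\|u\|+\|u\|^2/(4K)>0.
\]
By convexity, $\Gb_J$ then has a minimizer, and all its minimizers lie inside this sphere.

\emph{Step 3: contraction.} We work on the event of Step 2 and set $e_j=\vartheta_j-\theta_0-U_j$. Then $\|e_{J+1}\|\le R/2$. Suppose that $\|e_{j+1}\|\le R/2$. The segment from $\theta_0+U_{j+1}$ to $\vartheta_{j+1}$ lies in $\Bc$. Let $\bar H_j$ be the average of $H_j$ on this segment. Subtracting the two recursions gives
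\begin{equation}\label{err}
e_j=(I-h\bar H_j)e_{j+1}-h\big\{(H_j(\theta_0)-\Hb)U_{j+1}+N_j(U_{j+1})\big\}+D_jZ_j .
\end{equation}
By (a), $\|I-h\bar H_j\|\le1-h/(2K)$ for large $T$. By (a) and (b), the vector in braces has norm $\lesssim dR/\sqrt T+d^{3/2}\sigma^2\lesssim\delta_T/\sqrt T$.

We turn to $D_j$. If $A\succeq0$ and $B\succeq\tau^2I$, then $X=A^{1/2}-B^{1/2}$ solves $A^{1/2}X+XB^{1/2}=A-B$. Taking the trace inner product with $X$ gives $\|X\|_F\le\|A-B\|_F/\tau$. Moreover, $A\mapsto A_+$ is the projection on a convex cone, so it is $1$-Lipschitz in Frobenius norm. Since $\Sigma-W_j\succeq\tau^2I$, and $I-hH_j(\vartheta_{j+1})$ and $I-h\Hb$ have norm at most one,
\[
\|D_j\|_F\le\frac1\tau\Big\{2h\sigma^2\|H_j(\vartheta_{j+1})-\Hb\|_F+\frac{h^2}n\|M_j(\vartheta_{j+1})-M_j(\theta_0)\|_F\Big\}.
\]
Now $H_j(\theta_0+U_{j+1})=H_j(\theta_0)+\nabla N_j(U_{j+1})$. By (\ref{b1}), (\ref{b2}) and (\ref{rem}),
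\[
\|H_j(\vartheta_{j+1})-\Hb\|_F\lesssim d^{3/2}\|e_{j+1}\|+\delta_T.
\]
With (c) and (\ref{b2}), this yields $\|D_jZ_j\|\lesssim\delta_T\|e_{j+1}\|+\delta_T/\sqrt T$. Since $L^C\delta_T\to0$ for every $C$, (\ref{err}) implies for large $T$, uniformly in $j$,
\[
\|e_j\|\le\Big(1-\frac h{4K}\Big)\|e_{j+1}\|+\frac{L^C\delta_T}{\sqrt T}.
\]
The last term is smaller than $hR/(8K)$, so $\|e_j\|\le R/2$ and the induction continues. As $hJ=L^2$, we reach
\[
\|e_1\|\le R\exp\{-L^2/(4K)\}+4KL^{C+1}\delta_T/\sqrt T=o(\sigma).
\]

\emph{Step 4: conclusion.} We have $\theta^\star-\theta_0=U_1+e_1+\sigma Z_0$, and $Z_0$ is independent of $(Y_1,U_1,e_1)$. Removing $e_1$ changes the joint law with $Y_1$ by at most $\Eb\min(1,\|e_1\|/\sigma)\to0$. The theorem then follows from (\ref{epsj}) with $j=1$.
\end{proof}

\section{Double asymptotic oracle property}

Two further assumptions are needed. The first is the variance condition of the martingale central limit theorem, and it is used only for the limit law. The second concerns the signal and the penalties. Let $b_T=\{\log(ed_T)/T\}^{1/2}$.

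\begin{assumption}\label{A6}
The matrix $\Mb=\Eb\psi_t\psi_t'$ satisfies $\Mb\succeq I/K$. For every deterministic sequence of unit vectors $a_T$, we have $T^{-1}\sum_{t=1}^Ta_T'(\Gamma_t-\Mb)a_T\to0$ in probability.
\end{assumption}

\begin{assumption}\label{A7}
We have $\beta_T/b_T\to\infty$ and, for every fixed $C>0$,
\[
\sqrt{\frac{d_T}T}\,\big\{\lambda_T(\beta_T/2)^{-\eta}+\gamma_T(\beta_T/2)^{-\mu}\big\}\longrightarrow0,\qquad
\frac{\lambda_T(Cb_T)^{-\eta}}{Tb_T}\longrightarrow\infty .
\]
\end{assumption}

\begin{remark}
The penalties can be tuned in this way whenever $\beta_T/b_T\to\infty$. Choose $w_T\le\beta_T/(2e)$ with $w_T/b_T\to\infty$, and take $\eta=\mu=L$ and $\lambda_T=\gamma_T=\sqrt T\,w_T^L$. Fixed exponents $\eta=\mu$ can be used if $(\beta_T/b_T)^\eta/\sqrt{d_T\log(ed_T)}\to\infty$. A signal of order $b_T$ is already necessary for exact selection in the Gaussian location model (Butucea et al., 2018).
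\end{remark}

We shall use Theorem 2.1 of Bercu and Touati (2008). Let $S$ be the terminal value of a square integrable real martingale started at zero, with realized and predictable quadratic variations $[S]$ and $\langle S\rangle$. Then, for $x,y>0$,
\begin{equation}\label{BT}
\Pb\big(|S|\ge x,\ [S]+\langle S\rangle\le y\big)\le2\exp\{-x^2/(2y)\}.
\end{equation}

\begin{theorem}\label{main}
Let $d_T=O(T^c)$ with $c<1/3$. Suppose that Assumptions \ref{A1}--\ref{A4} and \ref{A7} hold, as well as Assumption \ref{A5} if $c\ge1/4$. Then the estimator (\ref{new}) satisfies
\begin{gather}
\Pb(\hat\Ac=\Ac)\longrightarrow1,\qquad\|\hat\theta-\theta_0\|_\infty=O_p(b_T),\label{m1}\\
\sqrt T\,\big\|\hat\theta_\Ac-\theta_{0,\Ac}+\Hb_{\Ac\Ac}^{-1}\,g_0(\theta_0)_\Ac\big\|\overset{\Pb}{\longrightarrow}0.\label{m2}
\end{gather}
Suppose also that Assumption \ref{A6} holds, and let $\Vb=\Hb_{\Ac\Ac}^{-1}\Mb_{\Ac\Ac}\Hb_{\Ac\Ac}^{-1}$. For any deterministic $r\times\mathrm{card}(\Ac)$ matrices $Q_T$, with $r$ fixed and $Q_TQ_T'\to\Cb$,
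\begin{equation}\label{m3}
\sqrt T\,Q_T\Vb^{-1/2}(\hat\theta_\Ac-\theta_{0,\Ac})\overset{d}{\longrightarrow}\Nc(0,\Cb).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{blocks}, Assumption \ref{A5} holds in all cases. The conclusions concern only the law of $(Y_1,\theta^\star)$. By Theorem \ref{pilot}, we may therefore suppose that $\theta^\star=\theta_0+U$, where $U\sim\Nc(0,2\sigma^2I_d)$ is independent of $\Fc_T$. The scores remain martingale differences when $U$ is added to the filtration. Write $\bar\psi=g_0(\theta_0)$.

\emph{Step 1: the criterion.} We have $\hat H=H_{-1}(\theta_0)+\nabla N_{-1}(U)$ and
\begin{gather*}
\nabla\Kb_T(\theta)=\bar\psi+\hat H(\theta-\theta_0)+\rho,\\
\rho=\{H_0(\theta_0)-H_{-1}(\theta_0)\}U+N_0(U)-\nabla N_{-1}(U)U.
\end{gather*}
By (\ref{b1}) and (\ref{rem}), with probability tending to one,
\begin{equation}\label{rho}
\|\hat H-\Hb\|_F\lesssim\delta_T,\qquad\|\rho\|\lesssim\delta_T/\sqrt T.
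\end{equation}
In particular, the eigenvalues of $\hat H$ then lie in $[1/(2K),2K]$.

\emph{Step 2: the score.} For deterministic $d\times d$ matrices $P$ of bounded operator norm, we claim that
\begin{equation}\label{score}
\|(\hat H-\Hb)P\bar\psi\|=o_p(T^{-1/2}),\qquad\|P\bar\psi\|_\infty=O_p(b_T).
\end{equation}
The matrix $D=(\hat H-\Hb)P$ depends only on $U$ and on the observations that precede $B_0$. By orthogonality of martingale differences, with $0/0=0$,
\[
\Eb\frac{\|D\bar\psi\|^2}{\|D\|_F^2}=\frac1{T_0^2}\sum_{t\in B_0}\Eb\frac{\mathrm{tr}(D\Gamma_tD')}{\|D\|_F^2}\le\frac K{T_0}.
\]
Since $\|D\|_F=o_p(1)$, the first claim follows. Next, each coordinate $S$ of $T_0P\bar\psi$ is a martingale sum with
\[
[S]+\langle S\rangle\le\|P\|^2\Big(T_0\|M_0(\theta_0)\|+\sum_{t\in B_0}\|\Gamma_t\|\Big).
\]
The right side is $O_p(T)$ and is the same for all coordinates. Inequality (\ref{BT}) and a union bound give the second claim.

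\emph{Step 3: a linear expansion.} Let $\Ic$ be either $\Ac$ or $\{1,\dots,d\}$. Let $P_\Ic$ equal $\Hb_{\Ic\Ic}^{-1}$ on $\Ic\times\Ic$ and zero elsewhere. Consider a random vector $\theta$ supported by $\Ic$, with $\|\nabla\Kb_T(\theta)_\Ic\|=o_p(T^{-1/2})$. The vector $v=\theta-\theta_0+P_\Ic\bar\psi$ is supported by $\Ic$, and
\[
\nabla\Kb_T(\theta)=(I-\Hb P_\Ic)\bar\psi+\hat Hv+\rho-(\hat H-\Hb)P_\Ic\bar\psi .
\]
The first term vanishes on $\Ic$. The last two have norm $o_p(T^{-1/2})$ by (\ref{rho}) and (\ref{score}). Restricting the identity to $\Ic$ bounds $v$, and a second use of (\ref{score}) gives
\begin{equation}\label{exp}
\|v\|=o_p(T^{-1/2}),\qquad\|\theta-\theta_0\|_\infty+\|\nabla\Kb_T(\theta)\|_\infty=O_p(b_T).
\end{equation}

\emph{Step 4: model selection.} Applying (\ref{exp}) to $\tilde\theta$ gives $\|\tilde\theta-\theta_0\|_\infty=O_p(b_T)=o_p(\beta_T)$. So, with probability tending to one, $|\tilde\theta_i|\ge\beta_T/2$ for all $i\in\Ac$, and $\|\tilde\theta^{(k)}\|\ge\beta_T/2$ for all active groups. By (\ref{kkt1}) and Assumption \ref{A7}, $\|\varpi\|=o_p(T^{-1/2})$. Hence (\ref{exp}) applies to $\theta^o$ with $\Ic=\Ac$.

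Fix $\varepsilon>0$. There is a constant $C$ such that, for large $T$ and with probability at least $1-\varepsilon$,
\[
\|\nabla\Kb_T(\theta^o)\|_\infty\le Cb_T,\qquad\alpha_i\ge(Cb_T)^{-\eta}\quad\text{for all }i\notin\Ac.
\]
Assumption \ref{A7} then implies (\ref{kkt2}). Thus $\Pb(\hat\theta=\theta^o)\to1$. Since $\|\theta^o-\theta_0\|_\infty=o_p(\beta_T)$, all coordinates of $\theta^o_\Ac$ are nonzero with probability tending to one. This proves (\ref{m1}) and (\ref{m2}).

\emph{Step 5: asymptotic normality.} Fix $x\in\Rb^r$, and let $a_T=\Hb_{\Ac\Ac}^{-1}\Vb^{-1/2}Q_T'x$, extended by zero outside $\Ac$. These vectors are bounded, and $a_T'\Mb a_T\to x'\Cb x$. Only $o(T)$ dates lie outside $B_0$. Assumptions \ref{A2} and \ref{A6} therefore give
\[
\frac1{T_0}\sum_{t\in B_0}a_T'\Gamma_ta_T\overset{\Pb}{\longrightarrow}x'\Cb x,\qquad\frac1{T_0^2}\sum_{t\in B_0}\Eb(a_T'\psi_t)^4\le\frac{Cd^2}{T}\longrightarrow0.
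\]
These are the variance condition and the Lyapunov condition of the central limit theorem for martingale arrays (Billingsley, 1995, Theorem 35.12). Hence $\sqrt{T_0}\,a_T'\bar\psi$ converges in law to $\Nc(0,x'\Cb x)$. Since $T_0/T\to1$, (\ref{m2}) and the Cram\'er--Wold device yield (\ref{m3}).
\end{proof}

\begin{remark}
The matrix $\Vb$ is the sandwich covariance of the true submodel, as in the fixed dimensional theorem of Poignard (2016). It differs in general from the block $(\Hb^{-1}\Mb\Hb^{-1})_{\Ac\Ac}$ displayed in his Theorem 5.4. Neither the sample splitting nor the injected noise causes a first order loss of efficiency.
\end{remark}

\section{Sharpness of the growth conditions}

We first show that $d_T^5=o(T)$ is necessary for the original estimator. In the example the scores are independent and the Hessian at $\theta_0$ is constant. The dependence acts only through the higher derivatives.

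\begin{proposition}\label{old}
Let $\liminf d_T^5/T>0$. There are unit vectors $a_T$ and a model satisfying Assumptions \ref{A1}--\ref{A6}, with $\theta_0=(1,\dots,1)'$ and $\Hb=\Mb=I$, with the following property. If $\bar\theta$ minimizes (\ref{orig}) and
\begin{equation}\label{small}
\lambda_T\max_i\alpha_i+\gamma_T\max_k\xi_k=o_p(\sqrt T),
\end{equation}
then $\sqrt T\,a_T'(\bar\theta-\theta_0)$ does not converge in law to $\Nc(0,1)$.
\end{proposition}

For $d_T=o(T)$, condition (\ref{small}) holds under the tuning of Poignard (2016). Indeed, he takes $\lambda_T+\gamma_T=o(\sqrt T)$, and his weights are bounded in probability because the unpenalized estimator is consistent in this strongly convex model.

\begin{proof}
Choose integers $p\le d$ with $p^5/T\to c_0\in(0,\infty)$. Let $x_t$, $t\in\mathbb Z$, be independent $\Nc(0,I_d)$ vectors, with their natural filtration. For $i\le p$, let $\iota_i=1$ and $s_{t,i}=\mathrm{sgn}(x_{t-1,i}+\dots+x_{t-T,i})$. For $i>p$, let $\iota_i=s_{t,i}=0$. For each $T$, the process $\eps_t=(x_t,s_t)$ is stationary and ergodic. With $u=\theta-\theta_0$ and $\phi(z)=z\varphi(z^2)$, define on $\Rb^d$
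\[
l(\eps_t;\theta)=\tfrac12\|u\|^2-x_t'u+F_t(u),\qquad F_t(u)=\kappa\,p^{-3}\phi(p\,\iota'u)\,\phi(p\,s_t'u)^2 .
\]
The third partial derivatives of $F_t$ and the operator norm of its Hessian are bounded by $C\kappa$. We fix $\kappa>0$ so that $C\kappa\le1/2$. The score at $\theta_0$ is $-x_t$ and the Hessian there is $I$. Assumptions \ref{A1}--\ref{A6} follow.

From now on, all vectors are restricted to their first $p$ coordinates. Let $\bar x$, $\bar s$ and $\bar F$ be the averages over $1\le t\le T$. The error $u=\bar\theta-\theta_0$ satisfies
\begin{equation}\label{foc}
u=\bar x-\nabla\bar F(u)-\varpi,
\end{equation}
where $\varpi$ is a subgradient of the penalty, so that $\|\varpi\|_\infty=o_p(T^{-1/2})$. As $\|\nabla\bar F(u)\|\le\|u\|/2$, we get $\|u\|=O_p(\sqrt{p/T})$. In particular, with probability tending to one, the first $p$ coordinates of $\bar\theta$ are positive, and then $\iota'\varpi\ge0$.

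Moreover, $|\iota'u|$ and $\max_t|s_t'u|$ are $O_p(p/\sqrt T)=o_p(1/p)$. The cutoff is thus inactive with probability tending to one, and
\[
\nabla F_t(u)=\kappa\{(s_t'u)^2\iota+2(\iota'u)(s_t'u)s_t\}.
\]
It follows that $\|\nabla\bar F(u)\|=O_p(p^{5/2}/T)=O_p(T^{-1/2})$. By (\ref{foc}), $\|u-\bar x\|=o_p(\sqrt{p/T})$, and so $\iota'u=o_p(p/\sqrt T)$.

For $i\le p$, the variables $\sqrt T\,\bar s_i\bar x_i$ are independent and identically distributed, with second moment at most one. Since $\Eb[s_{t,i}\sqrt T\bar x_i]=\sqrt{2/\pi}\,(t-1)/T$, their mean tends to $(2\pi)^{-1/2}$. Hence $\bar s'u=(1+o_p(1))\,p/\sqrt{2\pi T}$. By the Jensen inequality,
\[
\iota'\nabla\bar F(u)\ge\kappa p(\bar s'u)^2-o_p(p^3/T)=\Big(\frac\kappa{2\pi}+o_p(1)\Big)\frac{p^3}T .
\]
With $a_T=\iota/\sqrt p$, equation (\ref{foc}) now gives
\[
\sqrt T\,a_T'u\le\sqrt T\,a_T'\bar x-\frac{\kappa\sqrt{c_0}}{2\pi}+o_p(1).
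\]
The first term on the right is exactly $\Nc(0,1)$, which proves the claim.
\end{proof}

We now show that no method can reach the exponent $1/3$.

\begin{theorem}\label{lower}
Let $d_T\le T$ and $\liminf d_T^3/T>0$. There are a constant $c_1>0$ and, for each large $T$, a loss, a unit vector $a_T$ and a finite family $\Pc_T$ of laws of i.i.d.\ observations with the following properties. Each law satisfies Assumptions \ref{A1}--\ref{A6} with the same $K$, with $\Hb=\Mb=I$ and $\min_i\theta_{0,i}\ge1$. Every estimator $\check\theta$, randomized or not, satisfies
\[
\liminf_{T\to\infty}\ \max_{\Pb\in\Pc_T}\ \max_{\omega=\pm1}\ \Pb\Big(\omega\sqrt T\,a_T'(\check\theta-\theta_0)\ge c_1\min(\delta_T,\delta_T^{1/2})\Big)\ge\frac12 .
\]
Consequently, (\ref{m3}) fails for $\check\theta$ along some sequence of laws in $\Pc_T$. If $d_T^3/T\to\infty$, then $a_T'\check\theta$ is not even $\sqrt T$-consistent along such a sequence.
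\end{theorem}

\begin{proof}
\emph{Step 1: two sets of points.} Let $D=\lfloor d/2\rfloor$ and $N=3^D$. Draw independent vectors $w_1,\dots,w_{2N}$ from $\Nc(0,I_D)$. The Chernoff bound $\Pb(\chi_D^2\le xD)\le(ex)^{D/2}$, for $0<x<1$, gives
\[
\Pb\Big(\min_{i\ne j}\|w_i-w_j\|\le\sqrt D/12\Big)\le2\cdot9^D(e/288)^{D/2}\le2(0.9)^D.
\]
Let $f_1$ and $f_2$ be the densities of $\Nc(0,I_D)$ and $\Nc(0,2I_D)$. The mixture $\hat f(z)=N^{-1}\sum_{j\le N}f_1(z-w_j)$ has mean $f_2(z)$. A Gaussian integral gives
\[
\Eb\int\frac{(\hat f-f_2)^2}{f_2}\le\frac1N\int\frac{\Eb f_1(z-w_1)^2}{f_2(z)}\,dz=\frac{2^D}{N}\longrightarrow0.
\]
The same holds for the mixture over $j>N$. We can therefore fix points $w_j$ at mutual distances greater than $\sqrt D/12$, such that the total variation distance between the two mixtures tends to zero. Put $\omega_j=1$ for $j\le N$ and $\omega_j=-1$ for $j>N$.

\emph{Step 2: the model.} Let $r=\sqrt{D/T}/25$, $p=\min(D,\lfloor1/r\rfloor)$ and $y_j=w_j/\sqrt T$. Write $\theta=(x,y,z)\in\Rb^p\times\Rb^D\times\Rb^{d-p-D}$, and let $\iota=(1,\dots,1)'\in\Rb^p$. Define the linear map $A\theta=(\iota'x,y)$ and the function $\Phi(v)=v_1\varphi(\|v\|^2)$ on $\Rb^{D+1}$. For a constant $\kappa>0$ and a vector $\theta_*$, set
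\[
\theta_{[j]}=\theta_*+(-\omega_j\kappa r^2\iota,\,y_j,\,0),\qquad F(\theta)=\kappa r^3\sum_{j=1}^{2N}\omega_j\Phi\big(A(\theta-\theta_{[j]})/r\big).
\]
The loss is $l(\eps;\theta)=\frac12\|\theta-\eps\|^2+F(\theta)$ on $\Theta=\Rb^d$. Under $\Pb_j$, the observations are i.i.d.\ with law $\Nc(\theta_*+(0,y_j,0),I_d)$.

The terms of $F$ have disjoint supports, since $\|y_i-y_j\|>2r$. The second and third derivatives of $\Phi$ along unit vectors are bounded by an absolute constant. The columns of $A$ have norm at most one, and $\|A\|^2=p$. Hence the third partial derivatives of $F$ are bounded by $C\kappa$, and $\|\nabla^2F\|\le C\kappa rp\le C\kappa$. We fix $\kappa$ so that $C\kappa\le1/2$. We then choose $\theta_*$ so that all coordinates of all the $\theta_{[j]}$ are at least one.

Near $\theta_{[j]}$, the function $F$ is affine with gradient $(\omega_j\kappa r^2\iota,0,0)$. So under $\Pb_j$ the score at $\theta_{[j]}$ is $\Nc(0,I_d)$, and the Hessian there is $I$. Assumptions \ref{A1}--\ref{A6} thus hold with $\theta_0=\theta_{[j]}$.

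\emph{Step 3: testing.} Let $a_T=(\iota/\sqrt p,0,0)$. Then $\sqrt T\,a_T'(\theta_{[j]}-\theta_*)=-\omega_jq_T$, where
\[
q_T=\kappa r^2\sqrt{pT}\ge c_1\min(\delta_T,\delta_T^{1/2}).
\]
Let $\Pb_+$ and $\Pb_-$ be the averages of the laws $\Pb_j$ with $\omega_j=1$ and $\omega_j=-1$. The sample mean of the $y$-coordinates is sufficient for the family. By Step 1, the total variation distance between $\Pb_+$ and $\Pb_-$ tends to zero. The event $E=\{a_T'(\check\theta-\theta_*)\ge0\}$ therefore satisfies $\Pb_+(E)+\Pb_-(E^c)\ge1-o(1)$. On $E$ if $\omega_j=1$, and on $E^c$ if $\omega_j=-1$, we have $\omega_j\sqrt T\,a_T'(\check\theta-\theta_{[j]})\ge q_T$. This proves the inequality of the theorem. Since $\liminf\delta_T>0$, it rules out a $\Nc(0,1)$ limit, and it rules out tightness when $\delta_T\to\infty$.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{lower} show that $1/3$ is the critical exponent under Assumptions \ref{A1}--\ref{A6}. Without Assumption \ref{A5}, they place it between $1/4$ and $1/3$. We do not know whether that assumption can be removed, nor whether the oracle property can be attained under the sole growth condition $d_T^3=o(T)$.
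\end{remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S., Korattikara, A. and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{Proc. ICML}.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18.

Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.

Cai, T., Zhang, A. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68.

Cattaneo, M., Masini, R. and Underwood, W. (2025). Yurinskii's coupling for martingales. \emph{Ann. Statist.} 53.

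Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Ann. Statist.} 32.

Gauss, J. and Nagler, T. (2024, revised 2026). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73.

Jain, P., Kowshik, S., Nagaraj, D. and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. \emph{Proc. NeurIPS}.

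Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

Mikusheva, A. and S{\o}lvsten, M. (2025). Linear regression with weak exogeneity. \emph{Quant. Econ.} 16.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738. Springer.

Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv:1611.06034.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

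Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. \emph{J. Amer. Statist. Assoc.} 102.

Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.

\endgroup
\end{document}
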